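Claude

*Autonomous unpublished manuscript*

MATHEMATICS

# AN EASILY COMPUTED NONEXPANSIVE FUNCTION THAT NO SHORT PROCESS OF HALF-SPACE PROJECTIONS APPROXIMATES

**Abstract.** For infinitely many $d$ we construct a nonexpansive function on Euclidean $R^d$ that is computed exactly by a ReLU network of polynomial size. To approximate it within a quarter of its range by half-space projections, or other nonexpansive scalar activations, interleaved with nonexpansive affine maps, one needs $\exp(\Omega(d^{1/7}))$ steps. With polynomially many steps, the Lipschitz constant guaranteed by such a representation is at least $d^{1/3-o(1)}$. The same method bounds from below the size of every linear programming decoder for a binary code of large dual distance. No complexity hypothesis is used.

Consider in the Euclidean space $R^m$ a half-space $(v,a)\le c$, $a\ne0$. The projection onto it is $Pv=v-ha$, where $h=\max\{0,\,((v,a)-c)/\|a\|^2\}$. Bulavskii $(^{1})$ solves a linear program by performing such projections cyclically, with a translation in each cycle. His proof of convergence rests on the identity

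$$\|v-v'\|^2-\|Pv-Pv'\|^2=\|a\|^2(h-h')^2+2(h\Delta'+h'\Delta),\tag{1}$$

where $\Delta=\|a\|^2h-(v,a)+c\ge0$. The right side is nonnegative, so the process is nonexpansive. We shall also use the fact that the right side, as a matrix with rows $v$ and columns $v'$, has bounded rank.

By an *activation of arity $s$* we mean a map that applies an arbitrary nonexpansive map $R^s\to R^s$ to $s$ of the coordinates and preserves the others. A *chain of length $n$* is a composition of $n$ activations and any number of nonexpansive affine maps, between spaces of any finite dimensions. Up to rotations, a projection onto a half-space is an activation of arity 1. Hence Bulavskii's process and the relaxation method with a prescribed order of projections are chains. So are the 1-Lipschitz neural networks whose weights have spectral norm at most 1 $(^{2})$.

Goujon $(^{3})$ and Murari, Furuya and Schönlieb $(^{4})$ recently proved that such networks, with unrestricted width and depth, approximate every nonexpansive map on a compact set. Obstructions to exact representation are given in $(^{5})$, and depth is studied in $(^{6})$. We pose the following problem: *if a nonexpansive function is easy to compute, can it be approximated by a short chain?* Counting arguments do not decide this, since the functions they produce are hard to compute by any means. Theorem 3 gives a negative answer. As far as I know, no superpolynomial bound of this kind was available.

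We shall work with a wider class than chains. Let $X=\{-1,1\}^d$. A function $g:X\to R$ has an *$(N,r)$-certificate with constant $K>0$* if

$$K^2\|x-y\|^2-(g(x)-g(y))^2=\sum_{j=1}^N M_j(x,y),\qquad x,y\in X,\tag{2}$$

where each matrix $M_j$ has nonnegative entries and rank at most $r$. We always take $r\ge3$ and write

$$\ell=r\ln(2rNd).$$

The letter $C$ denotes absolute constants, not always the same. The symbol $\delta$ denotes the difference of the values of a quantity at $x$ and at $y$.

**Lemma 1.** *Certificates exist in the following cases.*

*a) If $g/K$ is a chain of length $n$ with activations of arity at most $s$, then $g$ has a $(d+(s+1)n,\,2s+2)$-certificate with constant $K$.*

*b) Let a network have neurons $z_j=\varphi_j(u_j)$, $j=1,\dots,n$, where $u_j$ is affine in $x,z_1,\dots,z_{j-1}$ and the difference quotients of $\varphi_j$ lie in $[\alpha,\beta]$. Let its output $g$ be affine in $(x,z)$. Suppose it passes the semidefinite test LipSDP $(^{7})$ with constant $K$: for some $\lambda_j\ge0$,*

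$$K^2\|\delta x\|^2-(\delta g)^2-\sum_j\lambda_j(\delta z_j-\alpha\,\delta u_j)(\beta\,\delta u_j-\delta z_j)$$

*is a positive semidefinite form in $(\delta x,\delta z)$. Then $g$ has a $(d+2n,4)$-certificate with constant $K$.*

*c) Let $Q=\{h\in R^n:\ h\ge0,\ \sum_j h^{(j)}a_j\ge p\}$ be nonempty, where $a_j,p\in R^m$. Let $(Bh,h)\ge\gamma\|h\|^2$ and $\gamma,\sigma>0$. Let $h_\sigma\in Q$ solve problem II of $(^{1})$, that is, $(c+\sigma Bh_\sigma,h-h_\sigma)\ge0$ on $Q$. If $c$ is a nonexpansive affine function of $x$ and $\|e\|\le1$, then $g=(e,h_\sigma)$ has a $(d+2n+m,3)$-certificate with constant $1/(\sigma\gamma)$.*

**Proof.** A positive semidefinite form in the increments of $q$ scalar functions is a sum of at most $q$ squares of increments. Each square is a nonnegative matrix of rank at most 3.

a) Take $K=1$ and add up the losses of squared distance along the chain. An activation $z=\varphi(u)$ loses $\|\delta u\|^2-\|\delta z\|^2$, which is nonnegative and has rank at most $2s+2$. Every intermediate vector is affine in $x$ and the at most $sn$ outputs of the activations. The affine maps therefore lose, in total, a positive semidefinite form in at most $d+sn$ increments.

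b) Each term of the sum is nonnegative. It is a product of two increments, so its rank is at most 4.

c) Write $h=h_\sigma$. Let $v\ge0$ be the multipliers of the $m$ constraints and $\xi\ge0$ their slacks. Let $\Delta\ge0$ be the multipliers of $h\ge0$. The optimality conditions give

$$-(\delta c,\delta h)-\sigma(B\delta h,\delta h)=Z:=(v,\xi')+(v',\xi)+(\Delta,h')+(\Delta',h),$$

where primes mark values at $y$. The matrix $Z$ is a sum of $m+n$ nonnegative matrices of rank at most 2. With $\lambda=\sigma\gamma$,

$$\|\delta c\|^2-\lambda^2\|\delta h\|^2-2\lambda Z=\|\delta c+\lambda\,\delta h\|^2+2\lambda\sigma\big[(B\delta h,\delta h)-\gamma\|\delta h\|^2\big].$$

Hence $\|\delta x\|^2-\lambda^2(\delta g)^2-2\lambda Z$ is a positive semidefinite form in $(\delta x,\delta h)$. The lemma is proved.

Case b) includes compositions of the residual layers $x-\omega W^{T}\mathrm{ReLU}(Wx+b)$ of $(^{8})$, with $\omega\ge0$ and $\omega\|W\|^2\le2$. For them one takes $K=1$ and $\lambda_j=2\omega$.

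Our method is to show that a function with a small certificate has nearly the same mean under all distributions in which any $k$ coordinates are uniform. The decoder of a suitable code, on the other hand, separates two such distributions by a wide margin. The main step is Theorem 1: after a slight smoothing, a bounded nonnegative function is exponentially close to the square of a polynomial whose degree does not depend on $d$.

Lower bounds through nonnegative decompositions go back to Yannakakis $(^{9})$. They were applied to monotone and input-convex networks in $(^{10})$. The idea of replacing a nonnegative function by a square of low degree is due to Lee, Raghavendra and Steurer $(^{11})$. Their degree grows as a power of the reciprocal error, whereas we need a power of its logarithm. For related bounds on linear programs see $(^{12})$, and $(^{13})$, where smoothing and hypercontractivity are used. Decodable codes were used against low-degree polynomials in $(^{14})$, and for conditional hardness of robust learning in $(^{15})$.

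Denote by $\mu$ the uniform distribution on $X$. Norms of functions refer to $\mu$. We expand $f=\sum_S\hat f(S)\chi_S$, where $\chi_S(x)=\prod_{i\in S}x_i$, and degree refers to this expansion. Let $x^J$ be $x$ with the signs in $J$ reversed. Put $\partial_if(x)=f(x^{\{i\}})-f(x)$ and $\partial_S=\prod_{i\in S}\partial_i$. Then $\partial_S\chi_J=(-2)^{|S|}\chi_J$ for $S\subseteq J$, and $\partial_S\chi_J=0$ otherwise. By induction on the size of the set,

$$f(x^J)=\sum_{R\subseteq J}\partial_Rf(x),\qquad \partial_S(fg)(x)=\sum_{R\subseteq S}\partial_Rf(x)\,\partial_{S\setminus R}\,g(x^R).\tag{3}$$

For $0<t<1$ let $T_tf(x)$ be the mean of $f$ after each coordinate of $x$ is replaced, independently with probability $t$, by a random sign. Thus $T_t\chi_S=(1-t)^{|S|}\chi_S$.

In the next two lemmas $L\ge1$ is an integer, $e^{-L}\le f\le1$, $u=T_tf$, and $\Lambda=30L/t$. By $u_R(x)$ we denote the mean of $u(x^J)$ over $J\subseteq R$.

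**Lemma 2.** *For all $x\in X$ and $l\ge1$,*

$$\sum_{|R|=l}\frac{(\partial_Ru(x))^2}{u_R(x)}\le\Lambda^lu(x).$$

**Proof.** Let $I$ contain each index independently with probability $t$. Let $f_I$ be the function on $\{-1,1\}^I$ obtained by fixing the other coordinates as in $x$, and let $\alpha_I\ge e^{-L}$ be its mean. Bonami's inequality $(^{16})$ states that $\sum_R(p-1)^{|R|}\hat F(R)^2\le\|F\|_p^2$ for $1\le p\le2$. With $p=1+1/L$ it gives

$$\sum_{R\subseteq I,\ |R|=l}\hat f_I(R)^2\le L^l\alpha_I^{2/p}\le e^2L^l\alpha_I^2 .$$

We have $u(x)=E\alpha_I$ and $u_R(x)=E[\alpha_I\mid R\subseteq I]$. Averaging over any coordinate in $R$ annihilates $\partial_Rf$. For $I$ disjoint from $R$, averaging over $I$ turns it into $(-2)^l\chi_R(x)\hat f_{I\cup R}(R)$. Consequently

$$|\partial_Ru(x)|=2^l(1-t)^l\,\big|E[\hat f_I(R)\mid R\subseteq I]\big|.$$

By the Cauchy inequality, the sum in the lemma is at most

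$$4^l\sum_{|R|=l}E\Big[\frac{\hat f_I(R)^2}{\alpha_I}\,\Big|\,R\subseteq I\Big]=\Big(\frac4t\Big)^lE\sum_{R\subseteq I,\ |R|=l}\frac{\hat f_I(R)^2}{\alpha_I}\le e^2\Big(\frac{4L}t\Big)^lu(x).$$

It remains to note that $4e^2<30$.

**Lemma 3.** *The function $w=\sqrt u$ satisfies, for all $x\in X$ and $j\ge1$,*

$$\Big(\sum_{|S|=j}(\partial_Sw(x))^2\Big)^{1/2}\le j!\,\big(1000\sqrt\Lambda\big)^j\,w(x).$$

**Proof.** Let $b_j$ be the maximum over $x$ of the left side divided by $w(x)$, and let $b_0=1$. Fix $x$ and $j$, and put $\theta=1/(4j)$. Call a nonempty set $R$ *heavy* if $|\partial_Ru(x)|>\theta^{|R|}u(x)$. We divide the sets $S$ of size $j$ into two classes.

Suppose first that $S$ has no heavy subset. Since $(1+\theta)^j<1.3$, the first formula (3) gives $0.7u(x)\le u(x^J)\le1.3u(x)$ for $J\subseteq S$. Hence $w(x)+w(x^S)$ is at least $\sqrt{u_S(x)}$, and at least every $w(x^R)$ with $R\subseteq S$. The second formula (3), applied to $u=w\cdot w$, reads

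$$\big(w(x)+w(x^S)\big)\,\partial_Sw(x)=\partial_Su(x)-\sum_{\emptyset\ne R\subsetneq S}\partial_Rw(x)\,\partial_{S\setminus R}w(x^R).$$

Therefore

$$|\partial_Sw(x)|\le\frac{|\partial_Su(x)|}{\sqrt{u_S(x)}}+\sum_{\emptyset\ne R\subsetneq S}|\partial_Rw(x)|\,\frac{|\partial_{S\setminus R}w(x^R)|}{w(x^R)}.$$

We estimate the first term by Lemma 2. To the $\binom jl$ terms with $|R|=l$ we apply the Cauchy inequality, and then sum over $S\setminus R$ and over $R$, in this order. The Euclidean norm of the numbers $\partial_Sw(x)/w(x)$ over the first class is thus at most

$$\Lambda^{j/2}+\sum_{l=1}^{j-1}\binom jl^{1/2}b_lb_{j-l}.\tag{4}$$

Every remaining $S$ contains a heavy set $R$ that is minimal under inclusion. Let $|R|=l\le j$ and $m_R=\max_{J\subseteq R}u(x^J)$. By (3) and minimality,

$$m_R\le1.3u(x)+|\partial_Ru(x)|\le2\theta^{-l}|\partial_Ru(x)|.$$

Since $u_R(x)\le m_R$, we get $m_R\le4\theta^{-2l}(\partial_Ru(x))^2/u_R(x)$. By Lemma 2, the sum of $m_R$ over the minimal heavy sets of size $l$ is at most $4(16j^2\Lambda)^lu(x)$. Further, $\partial_Sw(x)=\sum_{J\subseteq R}\pm\,\partial_{S\setminus R}w(x^J)$, whence

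$$\sum_{S\supseteq R,\ |S|=j}(\partial_Sw(x))^2\le4^lb_{j-l}^2\,m_R .$$

The norm over the second class is therefore at most $2\sum_{l=1}^j(8j\sqrt\Lambda)^lb_{j-l}$. Adding (4), we find

$$b_j\le3\sum_{l=1}^j(8j\sqrt\Lambda)^lb_{j-l}+\sum_{l=1}^{j-1}\binom jl^{1/2}b_lb_{j-l}.$$

Write $b_j=\beta_j\,j!\,(1000\sqrt\Lambda)^j$. Since $j!/(j-l)!\ge(j!)^{l/j}\ge(j/e)^l$,

$$\beta_j\le3\sum_{l=1}^j\Big(\frac{8e}{1000}\Big)^l\beta_{j-l}+\sum_{l=1}^{j-1}\binom jl^{-1/2}\beta_l\beta_{j-l}.$$

Here $\sum_{l=1}^{j-1}\binom jl^{-1/2}<3$, because the extreme terms equal $j^{-1/2}$ and the others are at most $\binom j2^{-1/2}$. If $\beta_1,\dots,\beta_{j-1}\le1/6$, then, as $\beta_0=1$, each of the two summands on the right is at most $1/12$. By induction $\beta_j\le1/6$ for all $j\ge1$. The lemma is proved.

To square an approximation of $w$ we need it in $L_4$. The next lemma is of a known type. It combines Weissler's two-point inequality $(^{17})$ with a conformal mapping, as in $(^{18,19})$. We include the proof.

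**Lemma 4.** *For a real function $F$ on $X$, $0<s<1$ and an integer $D\ge0$, there is a real polynomial $q$ of degree at most $D$ with*

$$\|T_sF-q\|_4\le\exp(-Ds^{3/2}/2)\,\|F\|_4 .$$

**Proof.** For complex $z$ put $U_z\chi_S=z^{|S|}\chi_S$, and let $\Omega=\{z:|1-z^2|<2(1-|z|^2)\}$. For complex $b$,

$$E|1+bx_1|^4=1+4|b|^2+2\,\mathrm{Re}\,b^2+|b|^4 .$$

Replacing $b$ by $zb$ with $z\in\Omega$ does not increase this expression. Applying this to one coordinate at a time, we see that $U_z$ has norm at most 1 on complex $L_4$.

By duality, the distance from $T_sF$ to the polynomials of degree at most $D$ equals $E[G\,T_sF]$ for some $G$ orthogonal to them with $\|G\|_{4/3}\le1$. The polynomial $\Phi(z)=E[G\,U_zF]$ is divisible by $z^D$, and $|\Phi|\le\|F\|_4$ in $\Omega$.

The function $\omega=(1-z)/(1+z)$ maps $\Omega$ onto the sector $|\arg\omega|<\pi/3$. Hence $(1-\omega^{3/2})/(1+\omega^{3/2})$ maps $\Omega$ conformally onto the unit disk and fixes 0. At $z=1-s$ we have $s/2\le\omega<1$, so the image of this point lies between 0 and $\exp(-2\omega^{3/2})\le\exp(-s^{3/2}/2)$. The Schwarz lemma gives the required bound for $\Phi(1-s)$.

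**Theorem 1.** *There is an absolute constant $C_0$ with the following property. For every $f:X\to[0,1]$, every $0<t<1$ and every integer $L\ge1$, there is a real polynomial $q$ of degree at most $C_0L^7t^{-3/2}$ such that*

$$\|T_tf-q^2\|_2\le7e^{-L}.$$

**Proof.** Replace $f$ by $\max\{f,e^{-L}\}$, which changes $T_tf$ by at most $e^{-L}$. Put $w=\sqrt{T_tf}\le1$. Square the inequality of Lemma 3 for $j=L$ and average over $x$:

$$4^L\sum_J\binom{|J|}{L}\hat w(J)^2\le(10^6L^2\Lambda)^L .$$

Let $\kappa=225\cdot10^6L^3\Lambda$. For $|J|\ge\kappa$ we have $\binom{|J|}L\ge(\kappa/L)^L$, and so $\sum_{|J|\ge\kappa}\hat w(J)^2\le900^{-L}$.

Put $s=1/(30\kappa)$ and $w_0=(\mathrm{Id}-T_s)^Lw$. This operator multiplies $\hat w(J)$ by a number between 0 and $\min\{1,s|J|\}^L$, whence $\|w_0\|_2^2\le2\cdot900^{-L}$. Also $|w_0|\le2^L$, and therefore

$$\|w_0\|_4^4\le2\,(4/900)^L\le e^{-4L}.$$

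By the binomial formula, $w-w_0=T_sF$ with $|F|\le2^L$. Lemma 4 with $D=\lceil4Ls^{-3/2}\rceil$ gives a polynomial $q$ with $\|T_sF-q\|_4\le e^{-L}$. Then $\|w-q\|_4\le2e^{-L}$, and

$$\|w^2-q^2\|_2\le\|w-q\|_4\,\|w+q\|_4\le6e^{-L}.$$

Finally, $1/s$ is a constant multiple of $L^4/t$, so $D\le C_0L^7t^{-3/2}$. The theorem follows.

Call a distribution $\nu$ on $X$ *$k$-uniform*, $1\le k\le d$, if any $k$ coordinates are uniformly distributed under it. Then $E_\nu$ and $E_\mu$ agree on polynomials of degree at most $k$. Denote by $\Pi f$ the part of $T_tf$ of degree at most $k/2$.

**Corollary.** *Let $\nu$ be $k$-uniform, $k\ge4C_0L^7t^{-3/2}$, and $0\le f\le1$. Then*

$$E_\nu|\Pi f|\le1,\qquad E_\nu\max\{0,-\Pi f\}\le7e^{-L}.\tag{5}$$

Indeed, a polynomial of degree at most $k/2$ has the same $L_2$ norm under $\nu$ and $\mu$. This gives the first inequality. The polynomial $q^2$ has degree at most $k/2$, so $\Pi f-q^2$ is an orthogonal projection of $T_tf-q^2$. Its norm under either distribution is thus at most $7e^{-L}$. It remains to use $-\Pi f\le|\Pi f-q^2|$.

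Let $H(x,y)=\|x-y\|^2/4=(d-(x,y))/2$ be the Hamming distance on $X$.

**Theorem 2.** *Let $\nu$ be $k$-uniform.*

*a) Suppose that for all $x,y\in X$*

$$H(x,y)+\psi(y)-\varphi(x)=\sum_{j=1}^NM_j(x,y)\le4d,\tag{6}$$

*where the $M_j$ have nonnegative entries and rank at most $r$. Then $E_\nu\varphi-E_\mu\psi\le Cd\,(\ell^7/k)^{2/3}$.*

*b) If $g$ has an $(N,r)$-certificate with constant $K$, then*

$$|E_\nu g-E_\mu g|\le CK\sqrt d\,(\ell^7/k)^{1/3}.$$

**Proof.** a) Put

$$L=\big\lceil\ln\big(56Nd\,(16rNd)^r\big)\big\rceil\le C\ell,\qquad t=(4C_0L^7/k)^{2/3}.$$

Averaging (6) over $y$ gives $\varphi(x)-E_\mu\psi\le d/2$, which suffices if $t\ge1$. Let $t<1$, so that (5) applies.

Consider one matrix $M=M_j/(4d)$. Its rows $M_x=M(x,\cdot)$ take values in $[0,1]$. Among them choose a basis $f_1,\dots,f_{r'}$ of the row space, $r'\le r$, spanning a parallelepiped of greatest volume. By Cramer's rule, the coordinates of every row in this basis lie in $[-1,1]$. Divide $[-1,1]^{r'}$ into cubes of side $\varepsilon=1/(8rNd)$, and choose one row from each cube that contains any. We obtain a family $\mathcal F$ of at most $(16rNd)^r$ rows. For every $x$, by linearity of $\Pi$,

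$$(\Pi M_x)(x)\ge-\sum_{f\in\mathcal F}\max\{0,-\Pi f(x)\}-\varepsilon\sum_i|\Pi f_i(x)| .$$

From (5) and the choice of $L$ and $\varepsilon$,

$$4d\;E_\nu\big[(\Pi M_x)(x)\big]\ge-28d\,e^{-L}(16rNd)^r-4d\varepsilon r\ge-1/N .$$

Now apply $\Pi$ to the equality (6) in the variable $y$, put $y=x$, and average over $\nu$. The function $H$ is affine in $y$ and becomes $td/2$. Moreover, $E_\nu\Pi\psi=E_\mu\psi$. Hence

$$td/2+E_\mu\psi-E_\nu\varphi\ge-1 .$$

Since $k\le d$, the term 1 is absorbed in the stated bound.

b) After scaling $g$ we may take $K=1/2$. By (2), $|g(x)-g(y)|\le\sqrt d$, so $b=E_\nu g-E_\mu g$ satisfies $|b|\le\sqrt d$. Add to both sides of (2) the nonnegative matrix $(g(x)-g(y)-b)^2$, whose rank is at most 3. We obtain (6) with $N+1$ terms, $\varphi=2bg$ and $\psi=2bg+b^2$. Here $E_\nu\varphi-E_\mu\psi=b^2$, and part a) completes the proof.

We now construct the function. Binary words are written with signs, and the uniform distribution on a linear code of dual distance greater than $k$ is $k$-uniform. We use the following result of Guruswami, published in $(^{20})$; see also $(^{14})$. *There is a constant $\zeta>0$ such that, for infinitely many $d$, some binary linear code of length $d$ has dual distance greater than $\zeta d$ and a polynomial-time algorithm correcting any $\zeta d$ or fewer errors.* We fix this $\zeta$.

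**Theorem 3.** *For infinitely many $d$ there are sets $A,A'\subset X$ and a function $f:R^d\to[0,F]$, where $F=\zeta\sqrt d/2$, with the following properties.*

*a) The function $f$ is nonexpansive, $f=F$ on $A$, and $f=0$ on $A'$.*

*b) A ReLU network whose size and weights are bounded by a polynomial in $d$ computes $f$ exactly on $R^d$.*

*c) Suppose that the mean of $|g-f|$ over each of $A$ and $A'$ is at most $F/4$. If $g$ has an $(N,r)$-certificate with constant $K$, then*

$$K\,\big(r\ln(2rNd)\big)^{7/3}\ge d^{1/3}/C .$$

*In particular, if such a $g$ is a chain with activations of bounded arity, its length is $\exp(\Omega(d^{1/7}))$. If only $g/K$ is such a chain, where $K\le d^{1/3-\varepsilon}$ and $\varepsilon>0$ is fixed, its length is $\exp(\Omega(d^{3\varepsilon/7}))$.*

**Proof.** Let $A$ be the code just described, with $d$ large, and put $k=\lfloor\zeta d\rfloor$. Let $A'$ be obtained from $A$ by reversing the first $k$ signs. Define

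$$\rho(x)=\min_{a\in A}\sum_i|x_i-a_i|,\qquad f(x)=d^{-1/2}\max\{0,\ \zeta d/2-\rho(x)\}.$$

a) The function $\rho$ has Euclidean Lipschitz constant at most $\sqrt d$ and vanishes on $A$. The minimum distance of the code exceeds $2k$, so $\rho=2k\ge\zeta d/2$ on $A'$.

b) Take a Boolean circuit of polynomial size that corrects $\zeta d$ errors. We may assume that its output always belongs to $A$: it checks the parity equations and returns a fixed codeword if they fail. Replace conjunction, disjunction and negation by minimum, maximum and change of sign. This gives a ReLU network $G:R^d\to R^d$ that agrees with the circuit on $X$ and is nonexpansive in the maximum norm.

Divide $[-1/2,1/2]$ into equal intervals $I_0,\dots,I_d$. For each $j$, apply to every coordinate of $x$ the continuous function that equals $-1$ to the left of $I_j$, equals $1$ to the right, and is affine on $I_j$. Call the resulting vector $z$, and put

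$$\rho_j(x)=\sum_i|x_i-G_i(z)|+d\max_i(1-|z_i|).$$

If $\bar z$ is a vertex of the cube nearest to $z$, the last term is at least $\sum_i|G_i(z)-G_i(\bar z)|$. Since $G(\bar z)\in A$, we have $\rho_j\ge\rho$ everywhere.

Suppose that $\rho(x)<\zeta d/2$, the minimum being attained at $a$. Some $I_j$ has no coordinate of $x$ in its interior, and for this $j$ we have $z\in X$. If $z_i\ne a_i$, then $|x_i-a_i|\ge1/2$. Hence $H(z,a)<\zeta d$, so that $G(z)=a$ and $\rho_j(x)=\rho(x)$. It follows that

$$f=d^{-1/2}\max\{0,\ \zeta d/2-\min_j\rho_j\},$$

and this formula is the required network.

c) The uniform distributions on $A$ and on $A'$ are both $k$-uniform. The means of $g$ over these sets differ by at least $F/2$. Applying Theorem 2 b) to each of them, we obtain

$$\zeta\sqrt d/4\le2CK\sqrt d\,(\ell^7/k)^{1/3},$$

which is the asserted inequality. The statements about chains follow from Lemma 1 a). The theorem is proved.

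By Lemma 1 b), the test LipSDP returns a constant of at least $d^{1/3-o(1)}$ on *every* network of polynomial size that approximates $f$ in the sense of c), although the Lipschitz constant of $f$ is at most 1. By Lemma 1 c), the same lower bound holds for $1/(\sigma\gamma)$ when $f$ is approximated by the exact solution of a problem II of polynomial size. There the matrix $B$ need not be triangular or symmetric.

Theorem 2 also restricts linear programs themselves. Let $A\subset X$ be a code. A *linear programming decoder of size $N\ge1$* is a polytope $P$, with $A\subset P\subset[-1,1]^d$, that is an affine image of a polyhedron given by $N$ inequalities and any number of equations. On receiving a word $y$, it maximizes $(z,y)$ over $z\in P$. Decoders of this kind were introduced in $(^{21})$. Lower bounds for particular hierarchies of relaxations, for random low-density codes, are proved in $(^{22})$. In the next theorem $P$ is arbitrary.

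**Theorem 4.** *Let the uniform distribution on $A$ be $k$-uniform. Let $a$ be drawn from it, and let $y$ be obtained by reversing each sign of $a$ independently with probability $\eta\in(0,1/2]$. For every decoder $P$ of size $N$, the probability that $a$ maximizes $(z,y)$ over $P$ is at most*

$$\frac C\eta\Big(\frac{\ln^7(2Nd)}k\Big)^{2/3}+e^{-\eta d/8}.$$

**Proof.** For $y\in X$ put $\rho(y)=\min_{z\in P}(d-(z,y))/2$, and let $z(y)$ attain the minimum. Then $0\le\rho\le d$, and $\rho=0$ on $A$. For $x,y\in X$,

$$H(x,y)+\rho(y)-\rho(x)=\Big[\frac{d-(z(y),x)}2-\rho(x)\Big]+\frac12\sum_{i=1}^d(1-x_iy_i)(1-z_i(y)y_i).$$

By linear programming duality, the bracket is a sum of $N$ nonnegative matrices of rank at most 1. Each is an optimal multiplier, depending on $x$, times the slack of the corresponding inequality at a fixed preimage of $z(y)$. The other $d$ terms are nonnegative and have rank at most 2.

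Apply Theorem 2 a) to this matrix and to its transpose. For every $k$-uniform $\nu$ we get

$$|E_\nu\rho-E_\mu\rho|\le Cd\,\big(\ln^7(2Nd)/k\big)^{2/3}.$$

The distributions of $a$ and of $y$ are both $k$-uniform, and $\rho(a)=0$. Hence $E\rho(y)$ is at most twice the right side. If $a$ is a maximizer, then $\rho(y)=H(a,y)$. By Chernoff's inequality, $H(a,y)\ge\eta d/2$ except with probability $e^{-\eta d/8}$. Markov's inequality for $\rho(y)$ completes the proof.

For example, Reed–Muller codes whose rate stays away from 0 and 1 have dual distance $d^{1/2-o(1)}$. At any fixed noise level, a linear programming decoder that succeeds for them with probability $1/2$ must have size at least $\exp(d^{1/14-o(1)})$.

The exponents above are not claimed to be best possible. However, the exponent $1/3$ of $k$ in Theorem 2 b) cannot be raised beyond $1/2$. For $k<d$, take $b=\lfloor d/(k+1)\rfloor$ disjoint blocks of $k+1$ coordinates, and let $g$ be $b^{-1/2}$ times the sum of their products. For the partial products $p_i=p_{i-1}x_i$ within a block, the matrices $(\delta p_{i-1})^2+(\delta x_i)^2-(\delta p_i)^2$ are nonnegative and have rank at most 4. Together with at most $d$ squares they form a $(2d,4)$-certificate with constant 1. The uniform distribution on the points where all block products equal 1 is $k$-uniform, and it shifts the mean of $g$ by $\sqrt b$.

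In conclusion, identity (1), which makes a projection process converge, also limits what a short process can compute. There is a nonexpansive function of polynomial complexity for which every approximation of polynomial size, certified by identities of this kind, loses a factor $d^{1/3-o(1)}$ in the Lipschitz constant.

## CITED LITERATURE

1. V. A. Bulavskii, An iterative method for solving a linear programming problem, *DAN*, **137** (1961).
2. C. Anil, J. Lucas, R. Grosse, Sorting out Lipschitz function approximation, *ICML*, 2019.
3. A. Goujon, Universality of certifiably 1-Lipschitz ReLU networks, arXiv:2611.37762.
4. D. Murari, T. Furuya, C.-B. Schönlieb, Universal approximation by 1-Lipschitz networks: the vector-valued case, arXiv:2612.03560.
5. B. Prach, C. H. Lampert, 1-Lipschitz neural networks are more expressive with N-activations, arXiv:2311.06103.
6. Depth bounds for 1-Lipschitz neural networks, arXiv:2612.49038.
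7. M. Fazlyab, A. Robey, H. Hassani, M. Morari, G. J. Pappas, Efficient and accurate estimation of Lipschitz constants for deep neural networks, *NeurIPS*, 2019.
8. L. Meunier, B. Delattre, A. Araujo, A. Allauzen, A dynamical system perspective for Lipschitz neural networks, *ICML*, 2022.
9. M. Yannakakis, *J. Comput. System Sci.*, **43**, 441 (1991).
10. C. Hertrich, G. Loho, Neural networks and (virtual) extended formulations, arXiv:2411.03006.
11. J. R. Lee, P. Raghavendra, D. Steurer, Lower bounds on the size of semidefinite programming relaxations, *STOC*, 2015.
12. P. Kothari, R. Meka, P. Raghavendra, Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs, *STOC*, 2017.
13. H. Fawzi, On polyhedral approximations of the positive semidefinite cone, *Math. Oper. Res.*, **46** (2021).
14. J. Holmgren, A. S. Wein, Counterexamples to the low-degree conjecture, *ITCS*, 2021.
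15. A. Degwekar, P. Nakkiran, V. Vaikuntanathan, Computational limitations in robust classification and win-win results, *COLT*, 2019.
16. R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014, Ch. 9.
17. F. B. Weissler, *J. Funct. Anal.*, **32**, 102 (1979).
18. M. Mendel, A. Naor, Nonlinear spectral calculus and super-expanders, *Publ. Math. IHÉS*, **119** (2014).
19. A. Eskenazis, P. Ivanisvili, Polynomial inequalities on the Hamming cube, *Probab. Theory Related Fields*, **178** (2020).
20. A. Shpilka, Constructions of low-degree and error-correcting $\varepsilon$-biased generators, *Comput. Complexity*, **18**, 495 (2009).
21. J. Feldman, M. J. Wainwright, D. R. Karger, *IEEE Trans. Inform. Theory*, **51**, 954 (2005).
22. B. Ghazi, E. Lee, LP/SDP hierarchy lower bounds for decoding random LDPC codes, *SODA*, 2015.
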